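# A Weyl–Horn Theorem for the Real Schur Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weyl–Horn condition describes the singular values of a triangular matrix with a given diagonal. In real arithmetic, triangular matrices are replaced by block triangular matrices with diagonal blocks of order one or two. We determine the possible singular values when these blocks are prescribed. The answer is a determinant identity and two explicit families of inequalities, together with their complementary forms when a block is singular. For nonsingular data of order at least three, the list is irredundant apart from obvious exceptions. We thereby decide when the equation to which Chiang, Lin, and Jin apply a Riemannian Newton method has a solution. In every order at least three it is unsolvable for the data of an open set of real matrices, but for Gaussian data it is solvable with probability tending to one as the order grows. The proof also gives a result for nonsingular blocks of any size: if the equation is solvable, then every second-order stationary point of its squared residual with the correct determinant sign is a solution.

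## 1 Introduction

Consider numbers $|\lambda_1|\ge\dots\ge|\lambda_n|$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. By the theorems of Weyl [24] and Horn [13], they are the eigenvalues and singular values of a complex triangular matrix exactly when

$$\prod_{j=1}^r|\lambda_j|\le\prod_{j=1}^r\sigma_j\quad(1\le r<n),\qquad \prod_{j=1}^n|\lambda_j|=\prod_{j=1}^n\sigma_j. \tag{1.1}$$

The inverse eigenvalue and singular value problem (IESP) asks for a real matrix with these data. When the eigenvalues are closed under conjugation, (1.1) is still sufficient. Constructions were given by Chu [8] for real eigenvalues and by Li and Mathias [18] in general.

Chiang, Lin, and Jin [7] treat the IESP by applying a Riemannian Newton method to

$$U\Sigma V^\top-(\Lambda+W)=0. \tag{1.2}$$

Here $\Sigma=\operatorname{diag}(\sigma)$, and the block diagonal matrix $\Lambda$ contains the real eigenvalues and one block $\begin{bmatrix}\alpha_i&\beta_i\\-\beta_i&\alpha_i\end{bmatrix}$ for each pair $\alpha_i\pm\beta_i\sqrt{-1}$. The unknowns are orthogonal matrices $U,V$ and a strictly block upper triangular matrix $W$. In [7], equation (1.2) is taken to be equivalent to the IESP. However, the diagonal blocks of a real Schur form need not be normal, while those of $\Lambda$ are. This suggests the following question.

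> **(Solvability problem)** For which data does (1.2) have a solution? More generally, which singular values can a real block triangular matrix have if its diagonal blocks, of order one or two, are prescribed?

Two features separate this question from the classical one.

- Prescribing a $2\times2$ block fixes both of its singular values, and not only its determinant.
- The resulting obstructions couple arbitrarily many blocks, so they cannot be found by examining one block at a time.

For (1.2) with nonzero eigenvalues, our answer is as follows. Besides the equality in (1.1), it is necessary and sufficient that

$$\prod_{i\in I}|\lambda_i|\ \le\ \sigma_1\cdots\sigma_r\cdot\min\left\{\frac{\sigma_{r+p}}{\sigma_r},\ \frac{\sigma_{r+1}}{\sigma_{r+1-p}}\right\} \tag{1.3}$$

for every selection $I$ of $r$ eigenvalues, $1\le r<n$, that splits exactly $p$ conjugate pairs.

The parametrization by $\Lambda+W$ is also used for other inverse eigenvalue problems [25]. Steidl and Winkler [21] observed, in the stochastic setting, that not every real matrix is orthogonally similar to a matrix of this form. They did not consider singular values.

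The closest general results concern Horn's problem, whose solution by Klyachko and by Knutson and Tao is surveyed in [12]. Its minimal inequalities correspond to Littlewood–Richardson coefficients equal to one [3, 17]. The theory covers diagonal blocks of Hermitian matrices [6, 19, 20], for which early inequalities appear in [22]. It also covers singular values of products of complex, real, and singular matrices [16, 1, 5]. These descriptions are recursive or are indexed by Schubert calculus. Our inequalities are of the same type: the two terms in (1.3) reflect the fact that only a single row and a single column have exactly one standard tableau. To our knowledge, the closed form has not been given before.

We do not use the solution of Horn's problem. Instead, we analyze the stationary points of the residual in (1.2). Extracting inequalities from second-order conditions is an idea of Horn [14], and the absence of spurious minima is familiar for the squared norm of a moment map [15]. Here we prove such a statement for the Euclidean residual that is used in computation.

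Section 2 states the solvability theorem and proves necessity. Section 3 treats stationary points and proves sufficiency. Section 4 applies the theorem to the IESP, and Section 5 concludes. The appendix contains the irredundancy theorem and an analogue for symmetric matrices.

## 2 Solvability conditions

Partition $[n]=\{1,\dots,n\}$ into consecutive intervals, called blocks. Let $D$ be a real block diagonal matrix, and let $\mathcal W$ be the space of real strictly block upper triangular matrices. We study

$$F(U,V,W):=U\Sigma V^\top-(D+W)=0,\qquad U,V\in\mathcal O(n),\quad W\in\mathcal W. \tag{2.1}$$

List the singular values of the diagonal blocks as $d_1,\dots,d_n$, block by block and nonincreasingly within each block. Multiplication by block diagonal orthogonal matrices preserves $\mathcal W$. Hence we may take $D=\operatorname{diag}(d)$ when deciding solvability.

We write $x_I=\prod_{i\in I}x_i$, with $x_\emptyset=1$, and $\mathbb C^I=\operatorname{span}\{e_i:i\in I\}$. Matrix norms and inner products are those of Frobenius. Put

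$$\operatorname{Inv}(I)=\{(i,j): i\in I,\ j\notin I,\ j<i\}.$$

Let $\operatorname{Inv}_0(I)$ consist of those pairs whose two indices lie in the same block, and let $p(I)=|\operatorname{Inv}_0(I)|$.

Suppose that all blocks have size at most two. Call a block *reversed* by $I$ if $I$ contains its second index but not its first. The number of reversed blocks is $p=p(I)$. Let $I_-$ and $I_+$ be obtained from $I$ by removing and by adjoining these blocks, respectively. If $|I|=r$, then $|I_\pm|=r\pm p$, so $p\le\min\{r,n-r\}$.

For $1\le r<n$, we call $(I,J)$ a *basic pair* if $J$ is one of the sets

$$R(r,p)=[r-1]\cup\{r+p\},\qquad C(r,p)=[r+1]\setminus\{r+1-p\}.$$

The two sets coincide when $p\le1$.

**Theorem 2.1.** *Suppose that all blocks have size at most two. Then (2.1) is solvable if and only if*

$$d_{[n]}=\sigma_{[n]} \tag{2.2}$$

*and, for every basic pair $(I,J)$,*

$$d_I\le\sigma_J,\qquad d_{I^c}\ge\sigma_{J^c}. \tag{2.3}$$

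If $D$ is nonsingular, the two inequalities in (2.3) are equivalent by (2.2). Complementary inequalities play the same role for singular products in [5].

Necessity rests on the classical minimax argument of Hersch and Zwahlen (see [12]), which we state for arbitrary block sizes. Let $G=(g_1,\dots,g_n)\in GL_n(\mathbb C)$ and $J=\{j_1<\dots<j_r\}$. Denote by $\Omega_J(G)$ the set of $r$-dimensional subspaces $\mathcal E\subset\mathbb C^n$ with

$$\dim\big(\mathcal E\cap\operatorname{span}\{g_{j_l},\dots,g_n\}\big)\ge r+1-l,\qquad 1\le l\le r.$$

Denote by $\Gamma_I$ the set of direct sums $\bigoplus_K\mathcal E_K$ over the blocks $K$, subject to the following condition. If $I\cap K=\{i_1<\dots<i_q\}$, then $\mathcal E_K\subset\mathbb C^K$ has dimension $q$ and

$$\dim\big(\mathcal E_K\cap\mathbb C^{K\cap[i_l]}\big)\ge l,\qquad 1\le l\le q.$$

Both sets are closed subvarieties of a Grassmannian.

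**Lemma 2.2.** *Let $D=\operatorname{diag}(d)$ be nonsingular, let $T=D+W=U\Sigma V^\top$, and let $|I|=|J|$. If $\Gamma_I\cap\Omega_J(U)\neq\emptyset$, then $d_I\le\sigma_J$.*

*Proof.* Take $\bigoplus\mathcal E_K$ in the intersection. Let the columns of $Q_K$ and $P_K$ be orthonormal bases of $\mathcal E_K$ and $D_K\mathcal E_K$, where $D_K$ is the diagonal block of $D$. Put $Q=\operatorname{diag}(Q_K)$ and $P=\operatorname{diag}(P_K)$.

By the Courant–Fischer theorem, the $l$th singular value of $T^\top Q$ is at most $\sigma_{j_l}$, and that of $D_KQ_K$ is at least $d_{i_l}$. The matrix $P^*T^\top Q$ is block triangular. Therefore

$$d_I\le\prod_K|\det(P_K^*D_KQ_K)|=|\det(P^*T^\top Q)|\le\sigma_J.\qquad\square$$

*Proof of necessity in Theorem 2.1.* Equation (2.2) follows by taking determinants. By continuity, we may assume that $D=\operatorname{diag}(d)$ is nonsingular. It then suffices to find $\mathcal E\in\Gamma_I\cap\Omega_J(U)$.

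An element of $\Gamma_I$ is the sum of $\mathbb C^{I_-}$ and one arbitrary line in each reversed block. In the definition of $\Omega_J(U)$, the conditions with $j_l=l$ hold automatically. Let $u_1,\dots,u_n$ be the columns of $U$.

For $J=R(r,p)$, a dimension count gives a nonzero vector

$$x\in\mathbb C^{I_+}\cap\operatorname{span}\{u_{r+p},\dots,u_n\}.$$

Choose the lines so that $x\in\mathcal E$. Then $\mathcal E\in\Omega_J(U)$.

For $J=C(r,p)$, take a nonzero $x\in\operatorname{span}\{u_1,\dots,u_{r+1-p}\}$ orthogonal to $\mathbb C^{I_-}$, and choose the lines so that $\mathcal E\perp x$. If $l\ge r+1-p$, then $\mathcal E$ and $\operatorname{span}\{u_{l+1},\dots,u_n\}$ both lie in $x^\perp$. Their intersection has dimension at least $r+(n-l)-(n-1)=r+1-l$. Again $\mathcal E\in\Omega_J(U)$. $\square$

Stationary points will produce more pairs than the basic ones. The next lemma shows that the additional inequalities are already implied.

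**Lemma 2.3.** *Suppose that all blocks have size at most two, that (2.2) holds, and that (2.3) holds for all basic pairs. Then (2.3) holds whenever $|I|=|J|$ and $|\operatorname{Inv}(J)|\le p(I)$.*

*Proof.* Put $r=|I|$ and $p=p(I)$. The cases $r=0$ and $r=n$ follow from (2.2). Since $\sigma$ is nonincreasing, the hypotheses imply

$$d_S\le\sigma_{[q]},\qquad d_{S^c}\ge\sigma_{[q]^c}\qquad\text{for all }S\subset[n],\ q=|S|. \tag{2.4}$$

If $[r-1]\subset J$ or $J\subset[r+1]$, then $J$ equals $R(r,p')$ or $C(r,p')$ with $p'=|\operatorname{Inv}(J)|\le p$. The assertion then follows by monotonicity. In all other cases, we claim that

$$2|J\cap[q]|\ge\min\{q,r-p\}+\min\{q,r+p\},\qquad 1\le q\le n. \tag{2.5}$$

Let $x=|[q]\setminus J|$ and $y=|J\setminus[q]|$, so that $2|J\cap[q]|=q+r-x-y$. If $xy=0$, then $|J\cap[q]|=\min\{q,r\}$, and (2.5) follows from concavity. Otherwise it suffices to show that $x+y\le p$.

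There are $xy$ pairs $(i,j)\in\operatorname{Inv}(J)$ with $j\le q<i$. If $x,y\ge2$, then $x+y\le xy\le p$. If $x=1$ or $y=1$, then $x+y=xy+1$, so we need one more inversion. Without one, we would have

$$J=[q-x]\cup\{q+1,\dots,q+y\}.$$

This gives $J\subset[r+1]$ when $x=1$, and $[r-1]\subset J$ when $y=1$. Both cases were excluded, so (2.5) holds.

By (2.5), the increasing rearrangement of two copies of $J$ is termwise at most that of the multiset $[r-p]\uplus[r+p]$. The opposite comparison holds for the complements. Using (2.4) and the order of $d$ within each reversed block, we obtain

$$d_I^2\le d_{I_-}d_{I_+}\le\sigma_{[r-p]}\sigma_{[r+p]}\le\sigma_J^2$$

and

$$d_{I^c}^2\ge d_{I_-^c}d_{I_+^c}\ge\sigma_{[r-p]^c}\sigma_{[r+p]^c}\ge\sigma_{J^c}^2.\qquad\square$$

## 3 Stationary Point Analysis

Until the last proof of this section, the blocks have arbitrary sizes and $D$ is nonsingular. We consider $f=\frac12\|F\|^2$ on

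$$\mathcal M=\{(U,V,W)\in\mathcal O(n)\times\mathcal O(n)\times\mathcal W:\ \det U\det V\det D>0\}.$$

This manifold contains all solutions of (2.1). It also contains the initial values of [7, Section 4], which come from a singular value decomposition of $D+W_0$.

A point is *second-order stationary* if, along every smooth curve through it, $f$ has zero first derivative and nonnegative second derivative there. At such a point we write

$$X=U\Sigma V^\top,\qquad T=D+W,\qquad Z=T-X,$$

and we let $\tau_1\ge\dots\ge\tau_n>0$ be the singular values of $T$.

We use one expansion twice. Let $\Theta=\operatorname{diag}(\tau)$ and $S=\operatorname{diag}(s)$, let $E$ have zero diagonal, and let $A,B$ be skew-symmetric. The coefficient of $t^2$ in $\frac12\|\Theta+tE-e^{tA}Se^{-tB}\|^2$ is

$$\tfrac12\|E\|^2-\langle E,AS-SB\rangle-\langle\Theta,\tfrac12A^2S-ASB+\tfrac12SB^2\rangle .$$

For each unordered pair $\{i,j\}$, write

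$$E_{ij}=\xi+\eta,\quad E_{ji}=\xi-\eta,\quad A_{ij}=\phi+\psi,\quad B_{ij}=\phi-\psi.$$

The coefficient is then the sum over these pairs of

$$\begin{aligned}h_{ij}={}&\xi^2-2\xi\phi(s_j-s_i)+\phi^2(\tau_j-\tau_i)(s_j-s_i)\\&+\eta^2-2\eta\psi(s_j+s_i)+\psi^2(\tau_j+\tau_i)(s_j+s_i).\end{aligned} \tag{3.1}$$

**Lemma 3.1.** *At a second-order stationary point of $f$ on $\mathcal M$, the orthogonal factors of $X$ can be chosen so that $X=U\Sigma V^\top$ and $T=U\Theta V^\top$.*

*Proof.* Stationarity under left and right rotations of $X$ makes $XT^\top$ and $X^\top T$ symmetric. Hence $XT^{-1}$ is symmetric and commutes with $TT^\top$. A common orthonormal eigenbasis gives

$$T=U\Theta V^\top,\qquad X=U\operatorname{diag}(s)V^\top,$$

where the $|s_i|$ are a rearrangement of the $\sigma_i$. Among equal $\tau_i$, arrange the $s_i$ nonincreasingly.

Formula (3.1) with $E=0$ yields $(\tau_i-\tau_j)(s_i-s_j)\ge0$ and $s_i+s_j\ge0$ for $i\ne j$. Thus $s$ is nonincreasing. If $s_n<0$, then all other $s_i$ are positive, which contradicts $\det X\det T\ge0$. Therefore $s=\sigma$. $\square$

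The next theorem is the main step. It makes no assumption of solvability.

**Theorem 3.2.** *At a second-order stationary point of $f$ on $\mathcal M$, put $z_i=\tau_i(\tau_i-\sigma_i)$. Let $\theta\in\mathbb R$ and $J=\{i:z_i>\theta\}$. Then there is a set $I$ with $|I|=|J|$ such that*

(a) *$d_I=\tau_J$ and $d_{I^c}=\tau_{J^c}$;*

(b) *$|\operatorname{Inv}(J)|\le p(I)$;*

(c) *$\Gamma_I\cap\Omega_J(G)\ne\emptyset$ for every $G\in GL_n(\mathbb C)$.*

*Proof.* **Step 1: splitting $T$.** Choose $U,V$ as in Lemma 3.1. Stationarity in $W$ gives $Z\perp\mathcal W$, so $Z^\top$ is block upper triangular. The matrices

$$N=TZ^\top=U\operatorname{diag}(z)U^\top,\qquad M=Z^\top T=V\operatorname{diag}(z)V^\top$$

are symmetric and block upper triangular, hence block diagonal. From $NT=TM$ we get $ND=DM$. Thus $NDD^\top$ is symmetric, and $N$ commutes with $DD^\top$.

After a block diagonal orthogonal equivalence, we may therefore assume that

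$$D=\operatorname{diag}(d),\qquad N=M=\operatorname{diag}(m).$$

Among equal values $d_\mu$ in one block, we arrange the $m_\mu$ nondecreasingly.

Set $I=\{\mu:m_\mu>\theta\}$. Then $\mathbb R^I$ is spanned by the columns of $U$ indexed by $J$, and also by those of $V$. So $T$ is the direct sum of its principal submatrices on $I$ and $I^c$. These are triangular, with singular values $(\tau_i)_{i\in J}$ and $(\tau_i)_{i\notin J}$. This proves (a).

In Steps 2 and 3 we prove the following claim.

> If a real matrix $Y=\sum_{(i,j)\in\operatorname{Inv}(J)}c_{ij}u_iu_j^\top$ vanishes at all positions in $\operatorname{Inv}_0(I)$, then $Y=0$.

Statement (b) follows from the claim by comparing dimensions.

**Step 2: a direction of negative curvature.** Suppose that $Y\neq0$. The spectral projections of $N$ are diagonal. Multiplying $Y$ by two of them, we may assume that only terms with $z_i=\alpha$ and $z_j=\beta$ occur, for fixed $\alpha>\theta\ge\beta$.

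Let $L$ be the strictly upper triangular matrix with $L+L^\top=Y+Y^\top$. Then $L_{\mu\nu}=0$ unless $\{m_\mu,m_\nu\}=\{\alpha,\beta\}$. Consequently $\widetilde L=U^\top LU$ is supported on the positions $(i,j)$ and $(j,i)$ with

$$(i,j)\in\mathcal P:=\{(i,j):z_i=\alpha,\ z_j=\beta\}.$$

For such a pair, put $x=\widetilde L_{ij}$ and $y=\widetilde L_{ji}$. Then $x+y=c_{ij}$ if $j<i$, and $x+y=0$ if $i<j$. Since $L$ is nilpotent,

$$\sum_{\mathcal P}xy=\tfrac12\operatorname{tr}L^2=0. \tag{3.2}$$

Consider the curves

$$T(t)=T+tLT,\qquad X(t)=Ue^{tA}\Sigma e^{-tB}V^\top,$$

where $A$ and $B$ are supported on the positions in $\mathcal P$ and their transposes. Let $h$ be the coefficient of $t^2$ in $\frac12\|T(t)-X(t)\|^2$. Formula (3.1) applies with $s=\sigma$ and

$$\xi=\tfrac12(x\tau_j+y\tau_i),\qquad \eta=\tfrac12(x\tau_j-y\tau_i).$$

By (3.2), $h=\sum_{\mathcal P}(h_{ij}+\alpha xy)$. We also have

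$$xy=\frac{\xi^2-\eta^2}{\tau_i\tau_j},\qquad \sigma_i=\tau_i-\frac\alpha{\tau_i},\qquad\sigma_j=\tau_j-\frac\beta{\tau_j}.$$

Take $\psi=\eta/(\tau_j+\tau_i)$. If $\tau_i\ne\tau_j$, take $\phi=\xi/(\tau_j-\tau_i)$. Substitution gives

$$h_{ij}+\alpha xy=-\frac{\alpha-\beta}{\tau_j}\left(\frac{\xi^2}{\tau_j-\tau_i}+\frac{\eta^2}{\tau_j+\tau_i}\right). \tag{3.3}$$

There are three cases.

- If $\tau_i>\tau_j$, then $i<j$ and $y=-x$. The right side of (3.3) equals $-\frac12(\alpha-\beta)x^2\le0$.
- If $\tau_i<\tau_j$, the right side is negative unless $x=y=0$.
- If $\tau_i=\tau_j$, then $\sigma_j>\sigma_i$ and $\xi=\tau_i(x+y)/2$. Take $\phi=c\xi$. The term in $\eta^2$ is as in (3.3). The coefficient of $\xi^2$ is $1+\alpha/\tau_i^2-2c(\sigma_j-\sigma_i)$, which is negative for large $c$.

In each case the contribution is nonpositive, and it is negative if $x+y\ne0$. Since $Y\ne0$, we conclude that $h<0$.

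**Step 3: restoring the diagonal blocks.** The block diagonal part of $T(t)$ is $D+tL_0D$, where $L_0$ is the block diagonal part of $L$. We must correct it to $D$.

Suppose that $\mu<\nu$ lie in one block and $L_{\mu\nu}\neq0$. Since $Y$ vanishes on $\operatorname{Inv}_0(I)$, we have $m_\mu=\alpha$ and $m_\nu=\beta$. The ordering in Step 1 then gives $\rho:=d_\nu/d_\mu<1$. Define block diagonal skew-symmetric matrices $A_0,B_0$ by

$$(B_0)_{\mu\nu}=\gamma:=-\frac{\rho L_{\mu\nu}}{1-\rho^2},\qquad (A_0)_{\mu\nu}=\rho\gamma$$

for these pairs, with all other entries above the diagonal equal to zero. Then $A_0D-DB_0=L_0D$. Hence

$$e^{-tA_0}T(t)e^{tB_0}=D+W(t)+t^2\Delta+O(t^3),$$

where $W(t)\in\mathcal W$ is the strictly block upper triangular part of the left side, and

$$\Delta=-\tfrac12A_0^2D+A_0DB_0-\tfrac12DB_0^2 .$$

Each pair $(\mu,\nu)$ contributes $\frac12\gamma^2(1-\rho^2)$ to $\Delta_{\mu\mu}/d_\mu$, and the negative of this number to $\Delta_{\nu\nu}/d_\nu$. The block diagonal part of $Z^\top=T^{-1}N$ is the diagonal matrix $D^{-1}N$. Thus

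$$\langle Z,\Delta\rangle=\tfrac12(\alpha-\beta)\sum_{(\mu,\nu)}\gamma^2(1-\rho^2)\ge0.$$

The matrices $e^{-tA_0}X(t)e^{tB_0}$ and $W(t)$ come from a smooth curve in $\mathcal M$ through the given point. Along this curve,

$$f=\tfrac12\|T(t)-X(t)\|^2-t^2\langle Z,\Delta\rangle+O(t^3).$$

The coefficient of $t^2$ is at most $h<0$. This contradicts second-order stationarity, and proves the claim and (b).

**Step 4: transversality.** In the space of real matrices supported on $I\times I^c$, consider

$$\mathcal S_1=\operatorname{span}\{u_iu_j^\top:i\in J,\ j\notin J,\ j>i\},\qquad \mathcal S_2=\operatorname{span}\{e_\mu e_\nu^\top:(\mu,\nu)\in\operatorname{Inv}_0(I)\}.$$

The claim says that $\mathcal S_1^\perp\cap\mathcal S_2^\perp=0$. So $\mathcal S_1+\mathcal S_2$ is the whole space, and this remains true after complexification.

The map $Y\mapsto\{x+Y^\top x:x\in\mathbb C^I\}$ is a chart of the complex Grassmannian at $\mathbb C^I$. It sends the complexification of $\mathcal S_1$ into $\Omega_J(U)$, and that of $\mathcal S_2$ into $\Gamma_I$. These varieties therefore contain submanifolds that meet transversally.

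We finish with a standard argument, used for example in [4]. By the implicit function theorem, $\Omega_J(G)=GU^{-1}\Omega_J(U)$ meets $\Gamma_I$ for all $G$ near $U$. Since the Grassmannian is projective, the set of $G$ for which they meet is Zariski closed in $GL_n(\mathbb C)$. It has nonempty interior, so it is all of $GL_n(\mathbb C)$. This proves (c). $\square$

We first draw the consequence for computation.

**Theorem 3.3.** *Let $D$ be nonsingular, with blocks of any size. If (2.1) is solvable, then every second-order stationary point of $f$ on $\mathcal M$ is a solution.*

*Proof.* Suppose that $F\ne0$ at such a point. Lemma 3.1 gives $\tau\neq\sigma$, while solvability gives $\tau_{[n]}=d_{[n]}=\sigma_{[n]}>0$. Hence $J=\{i:\tau_i>\sigma_i\}$ is nonempty.

Theorem 3.2 with $\theta=0$ provides a set $I$ with $d_I=\tau_J>\sigma_J$. On the other hand, part (c) and Lemma 2.2, applied to a solution, give $d_I\le\sigma_J$. This is a contradiction. $\square$

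Thus, when (2.2) holds, a second-order stationary point with nonzero residual supplies a violated inequality, which certifies that no solution exists.

*Proof of sufficiency in Theorem 2.1.* Let $D=\operatorname{diag}(d)$, possibly singular. For $\varepsilon>0$, minimize $f$ on $\mathcal M$ with $D$ replaced by $\operatorname{diag}(d_i+\varepsilon)$. A minimizer exists because $f$ is coercive in $W$. The resulting matrices $T_\varepsilon$ remain bounded as $\varepsilon\to0$.

Along a sequence, $T_\varepsilon\to D+W$ with $W\in\mathcal W$. The singular values $\tau^\varepsilon$ of $T_\varepsilon$ converge to the singular values $\tau$ of $D+W$. We show that $\tau=\sigma$.

Suppose first that $J=\{i:\tau_i>\sigma_i\}$ is nonempty. Choose

$$0<\theta<\min_{i\in J}\tau_i(\tau_i-\sigma_i).$$

For small $\varepsilon$, Theorem 3.2 with this $\theta$ applies to the set $J$. Along a subsequence, the corresponding set $I$ is constant. In the limit we get $d_I=\tau_J>\sigma_J$ with $|\operatorname{Inv}(J)|\le p(I)$, contrary to Lemma 2.3. Hence $\tau_i\le\sigma_i$ for all $i$.

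Next, apply Theorem 3.2 to $J=\{i:\tau_i^\varepsilon\ge\sigma_i\}$, by taking $\theta=\theta(\varepsilon)<0$ close to zero. Pass to a subsequence on which $J$ and $I$ are constant. For $i\in J$ we get $\tau_i=\sigma_i$. For $i\notin J$ we have $\sigma_i>0$, and Lemma 2.3 gives

$$\tau_{J^c}=d_{I^c}\ge\sigma_{J^c}>0.$$

Together with $\tau_i\le\sigma_i$, this forces $\tau_i=\sigma_i$ on $J^c$ as well. $\square$

## 4 Applications to the IESP

We return to $D=\Lambda$. Both singular values of a $2\times2$ block of $\Lambda$ equal the modulus of its eigenvalues. A selection that splits $p$ pairs may therefore be taken to reverse all of them, and Theorem 2.1 gives (1.3). Sorting reduces the test to $O(n^3)$ inequalities.

**Corollary 4.1.** *Suppose that all eigenvalues are nonzero. Let $\rho_1\ge\dots\ge\rho_k$ be the moduli of the conjugate pairs, and let $\kappa_1\ge\dots\ge\kappa_{n-2k}$ be those of the real eigenvalues. Then (1.2) is solvable if and only if $\prod|\lambda_i|=\prod\sigma_i$ and*

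$$\rho_{[a]}\,\rho_{[b]}\,\kappa_{[c]}\le\min\left\{\sigma_{[r-1]}\,\sigma_{2b+c},\ \frac{\sigma_{[r+1]}}{\sigma_{2a+c+1}}\right\}$$

*whenever $0\le a\le b\le k$, $0\le c\le n-2k$, and $1\le r:=a+b+c<n$.*

*Proof.* Let $I$ contain $a$ whole pairs and $c$ real eigenvalues, and let it meet $b$ pairs in all. Then $p(I)\le b-a$ and $d_I\le\rho_{[a]}\rho_{[b]}\kappa_{[c]}$. One choice of $I$ gives equality in both. Now apply Theorem 2.1. $\square$

**Example 4.2.** The basic pairs with $r=1$ and $r=n-1$ show that solvability requires

$$\sigma_{n-1}\le|\lambda|\le\sigma_2$$

for every nonreal eigenvalue $\lambda$. For $n=3$, this is the equation $|\lambda|=\sigma_2$. For $n=4$ with two conjugate pairs, the case $a=c=0$, $b=2$ and the determinant identity force $\sigma_1\sigma_4=\sigma_2\sigma_3$.

**Example 4.3.** A companion matrix of order $n\ge3$ has $n-1$ orthonormal rows, so $\sigma_2=\dots=\sigma_{n-1}=1$ by interlacing. If a real monic polynomial has a nonreal root off the unit circle, then (1.2) has no solution for the data of its companion matrix.

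For $x^n-2$, the companion matrix is nonnegative and all eigenvalues have modulus $2^{1/n}>\sigma_2$. This strict inequality persists under perturbation. Hence, for every $n\ge3$, there is a nonempty open set of real matrices whose data make the IESP solvable and (1.2) unsolvable.

The first experiment in [7] takes its data from Gaussian matrices of order 20 to 700 and reports no such failure. The next theorem gives an asymptotic explanation.

**Theorem 4.4.** *Let $\lambda$ and $\sigma$ be the eigenvalues and singular values of an $n\times n$ matrix with independent standard normal entries. The probability that (1.2) is solvable tends to one as $n\to\infty$.*

*Proof.* Divide the matrix by $\sqrt n$, and let $\ell_1\ge\dots\ge\ell_n$ be the moduli of its eigenvalues. They are almost surely positive. We use three known facts, in which all constants are absolute.

1. In probability, the empirical distributions of the $\ell_i$ and the $\sigma_i$ converge to the densities $2y$ on $[0,1]$ and $\pi^{-1}\sqrt{4-y^2}$ on $[0,2]$. Moreover, $\ell_1\to1$ and $\sigma_1\to2$ in probability, and $\mathbb P(\sigma_n\ge n^{-2})\to1$ [2, 9].
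2. $\mathbb E\,\#\{i:\ell_i\le y\}\le C(ny^2+\sqrt n\,y)$. Indeed, before scaling, the explicit mean densities of the nonreal and the real eigenvalues are bounded uniformly in $n$ [10, 11].
3. $\mathbb P(\sigma_{n+1-l}>C_1tl/n)\le e^{-C_2tl}$ for $t>1$ and $1\le l\le n$ [23, Theorem 1.6].

It suffices to prove $\ell_{[r]}\le\sigma_J$ for all $J=R(r,p)$ and $J=C(r,p)$ with $p\le\min\{r,n-r\}$. Fix a small $\varepsilon>0$.

*The range $r\le\varepsilon n$.* Here $J\subset[2r]$. By the first fact, $\sigma_{2r}>3/2>\ell_1$ throughout this range with probability tending to one.

*The range $\varepsilon n\le r\le(1-\varepsilon)n$.* With probability tending to one,

$$\sigma_J\ge\sigma_{[r]}\,\sigma_n/\sigma_1\ge\sigma_{[r]}/(3n^2).$$

Let $\hat\ell$ and $\hat\sigma$ be the decreasing quantile functions of the two limit laws, and put

$$\Phi(x)=\int_0^x\log\frac{\hat\sigma(u)}{\hat\ell(u)}\,du.$$

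By the first fact, $n^{-1}\log(\sigma_{[r]}/\ell_{[r]})-\Phi(r/n)\to0$ in probability, uniformly in this range.

Both limit laws have logarithmic mean $-1/2$, so $\Phi(0)=\Phi(1)=0$. The distribution function of the second law minus that of the first is strictly concave on $[0,1]$, initially positive, and negative on $[1,2)$. Hence the integrand changes sign exactly once, from positive to negative. Thus $\Phi>0$ on $(0,1)$, and $\sigma_{[r]}/\ell_{[r]}$ is exponentially large in $n$. This absorbs the factor $3n^2$.

*The range $n-r\le\varepsilon n$.* Here we prove the equivalent inequality $\ell_{[r]^c}\ge\sigma_{J^c}$. The $j$th largest element of $J^c$ is at least $n+1-2j$. It is therefore enough to show that

$$\ell_{n+1-j}\ge\sigma_{n+1-2j},\qquad 1\le j\le\varepsilon n. \tag{4.1}$$

Let $q$ run over the powers of two with $1\le q\le2\varepsilon n$, and put $y_q=(q/n)^{3/4}$. By the second fact and Markov's inequality,

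$$\mathbb P\big(\#\{i:\ell_i\le y_q\}\ge q/2\big)\le2C\big((q/n)^{1/2}+(qn)^{-1/4}\big).$$

For small $\varepsilon$, the third fact applies with $l=2q$ and $t=(n/q)^{1/4}/(2C_1)$. It gives

$$\mathbb P(\sigma_{n+1-2q}>y_q)=O\big((q/n)^{1/2}\big).$$

These probabilities sum over $q$ to $O(\sqrt\varepsilon+n^{-1/4})$. If none of the events occurs, then $\ell_{n+1-j}>y_q\ge\sigma_{n+1-2j}$ for $q/2<j\le q$, which proves (4.1).

The upper limit of the failure probability is therefore $O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. $\square$

## 5 Conclusions

We have determined the singular values of real block triangular matrices with prescribed diagonal blocks of order at most two. The result gives an exact test for equation (1.2), and the outcome does not depend on the order of the blocks. The test rejects some data for which the IESP is solvable, although it accepts large Gaussian data with probability tending to one.

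For nonsingular data that pass the test, the squared residual has no spurious second-order stationary points on $\mathcal M$. This is a property of the residual, and we make no claim about the convergence rate of a particular iteration. Theorem 3.3 holds for all block sizes, whereas our closed list of inequalities is restricted to sizes one and two.

## A Appendix

### A.1 Irredundancy

Suppose that $n\ge3$, that all blocks have size at most two, and that the data are positive and satisfy (2.2). If $I=\{i,i+1\}$ is a block, then its inequality follows from $d_i\le\sigma_1$ and $d_{i+1}\le\sigma_2$. If $I^c$ is this block, it follows from $d_i\ge\sigma_{n-1}$ and $d_{i+1}\ge\sigma_n$. There are no other redundancies.

**Theorem A.1.** *Let $n\ge3$, and let $(I,J)$ be a basic pair such that neither $I$ nor $I^c$ is a single block of size two. Then there are positive data $d,\sigma$, ordered as above, that satisfy (2.2) and the inequalities of all other basic pairs, but have $d_I>\sigma_J$.*

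*Proof.* Put $\delta=\log d$ and $s=\log\sigma$. By Theorem 2.1, the solvable data form a polyhedral cone $\mathcal K$.

We first show that, in any order $n$, this cone has dimension $2n-1$ unless the partition is a single block of size two. This is clear for $n\le2$. For $n\ge3$, take $s_j=(n+1)/2-j$. Let $\delta$ equal $(\varepsilon,-\varepsilon)$ on blocks of size two and $0$ elsewhere. For any basic pair $(I',J')$ with parameters $r',p'$,

$$\sum_{j\in J'}s_j=\tfrac12r'(n-r')-p'\ge0.$$

Equality forces $p'=\min\{r',n-r'\}$. In that case every block split by $I'$ is reversed, so $\sum_{I'}\delta_i=-p'\varepsilon<0$. For small $\varepsilon>0$, all defining inequalities are therefore strict, and the dimension is $2n-1$.

Now let $\mathcal K_I$ and $\mathcal K_{I^c}$ be the cones of the partitions induced on $I$ and $I^c$, with singular values indexed by $J$ and $J^c$. Their product has dimension $2n-2$. By taking direct sums, a point of the product lies in $\mathcal K\cap\{d_I=\sigma_J\}$, provided that the order conditions between the two factors hold.

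We exhibit a point where those conditions are strict. Let $r=|I|$ and $p=p(I)$. Put $\delta=3$ on $I_-$ and $s=3$ on $[r-p]$. Put $\delta=-3$ outside $I_+$ and $s=-3$ outside $[r+p]$. If $p\ge1$, complete the data as follows.

| $J$ | middle $2p$ entries of $s$ | $\delta$ on each reversed block |
|---|---|---|
| $R(r,p)$ | $1/p$ ($p-1$ times), $0$ ($p$ times), $-1$ | $(0,\,-1/p^2)$ |
| $C(r,p)$ | $1$, $0$ ($p$ times), $-1/p$ ($p-1$ times) | $(1/p^2,\,0)$ |

By Horn's theorem [13], each factor is realized by the direct sum of a scalar matrix and a real triangular matrix with constant diagonal. A neighborhood of this point in $\mathcal K_I\times\mathcal K_{I^c}$ thus lies in $\mathcal K$. Hence $d_I=\sigma_J$ defines a facet.

Modulo $\sum s_j-\sum\delta_i$, the form $\sum_Js_j-\sum_I\delta_i$ is not a positive multiple of the form of another basic pair or of an order condition. No other inequality defines this facet, so deleting this one enlarges the cone. $\square$

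The theorem concerns general diagonal blocks. We do not claim that the shorter list in Corollary 4.1, for normal blocks, is irredundant.

### A.2 Symmetric matrices

**Corollary A.2.** *Suppose that all blocks have size at most two. Let $\delta\in\mathbb R^n$ be nonincreasing within each block, and let $s_1\ge\dots\ge s_n$. There is a real symmetric matrix with spectrum $s$ whose diagonal blocks have the eigenvalues $\delta$ if and only if $\sum\delta_i=\sum s_j$ and $\sum_I\delta_i\le\sum_Js_j$ for every basic pair $(I,J)$.*

*Proof.* Let $H$ be such a matrix, with its diagonal blocks diagonalized. Let $E$ be upper triangular with $E+E^\top=2H$. The matrix $e^{\varepsilon E}$ has block diagonal part $\operatorname{diag}(e^{\varepsilon\delta_i})$, and the logarithms of its singular values are $\varepsilon s_j+O(\varepsilon^2)$. Theorem 2.1 gives the inequalities as $\varepsilon\downarrow0$.

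Conversely, Theorem 2.1 provides $T_\varepsilon=\operatorname{diag}(e^{\varepsilon\delta_i})+W_\varepsilon$ with singular values $e^{\varepsilon s_j}$. We have

$$\|W_\varepsilon\|^2=\sum e^{2\varepsilon s_j}-\sum e^{2\varepsilon\delta_i}=O(\varepsilon^2).$$

Hence $(T_\varepsilon^\top T_\varepsilon-\mathrm{Id})/(2\varepsilon)$ is bounded as $\varepsilon\downarrow0$. Any limit point has spectrum $s$ and block diagonal part $\operatorname{diag}(\delta)$. $\square$

## References

1. A. Alekseev, E. Meinrenken, and C. Woodward. Linearization of Poisson actions and singular values of matrix products. *Ann. Inst. Fourier*, 51, 2001.
2. Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.
3. P. Belkale. Local systems on $\mathbb P^1-S$ for $S$ a finite set. *Compositio Math.*, 129, 2001.
4. P. Belkale. Geometric proofs of Horn and saturation conjectures. *J. Algebraic Geom.*, 15, 2006.
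5. H. Bercovici, B. Collins, K. Dykema, and W. S. Li. Characterization of singular numbers of products of operators in matrix algebras and finite von Neumann algebras. arXiv:1306.6434.
6. A. Berenstein and R. Sjamaar. Coadjoint orbits, moment polytopes, and the Hilbert–Mumford criterion. *J. Amer. Math. Soc.*, 13, 2000.
7. C.-Y. Chiang, M. M. Lin, and X.-Q. Jin. Riemannian inexact Newton method for structured inverse eigenvalue and singular value problems. arXiv:1810.06775.
8. M. T. Chu. A fast recursive algorithm for constructing matrices with prescribed eigenvalues and singular values. *SIAM J. Numer. Anal.*, 37, 2000.
9. A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9, 1988.
10. A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 60, 1997.
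11. A. Edelman, E. Kostlan, and M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.*, 7, 1994.
12. W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.*, 37, 2000.
13. A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.*, 5, 1954.
14. A. Horn. Eigenvalues of sums of Hermitian matrices. *Pacific J. Math.*, 12, 1962.
15. F. Kirwan. *Cohomology of Quotients in Symplectic and Algebraic Geometry*. Princeton University Press, 1984.
16. A. A. Klyachko. Random walks on symmetric spaces and inequalities for matrix spectra. *Linear Algebra Appl.*, 319, 2000.
17. A. Knutson, T. Tao, and C. Woodward. The honeycomb model of $GL_n(\mathbb C)$ tensor products II: Puzzles determine facets of the Littlewood–Richardson cone. *J. Amer. Math. Soc.*, 17, 2004.
18. C.-K. Li and R. Mathias. Construction of matrices with prescribed singular values and eigenvalues. *BIT*, 41, 2001.
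19. C.-K. Li and Y.-T. Poon. Principal submatrices of a Hermitian matrix. *Linear Multilinear Algebra*, 51, 2003.
20. P. Massey. Non-commutative Schur–Horn theorems and extended majorization for Hermitian matrices. arXiv:0712.2246.
21. G. Steidl and M. Winkler. A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem. arXiv:2004.07330.
22. R. C. Thompson and L. J. Freede. Eigenvalues of partitioned Hermitian matrices. *Bull. Austral. Math. Soc.*, 3, 1970.
23. F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931.
24. H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Nat. Acad. Sci. USA*, 35, 1949.
25. Z. Zhao, Z.-J. Bai, and X.-Q. Jin. A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum. *Numer. Math.*, 140, 2018.
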